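# Hard Times: Exponentially Many Spurious Minima in the Loss Landscape of Equivariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Smidt proved that a hidden parameter symmetry can force the loss of an equivariant network to have a second local minimum. Their theorem needs a fixed point subspace of codimension one, which rules out wide inputs, and it does not show that the second minimum is spurious. Is the obstruction special to narrow models? We show that it is not. For two-layer ReLU teacher-student networks on a class of permutation representations that includes convolutions with symmetric filters, we prove that there are exponentially many spurious minima. This holds at every input width and for every normalized teacher of bounded operator norm. Each minimum loses a constant fraction of the variance of the target. For input widths up to a small power of the number of neurons, randomly initialized gradient flow on these convolutions is trapped with probability tending to one. For orthonormal teachers, all of these minima become strict saddles when the constraint is removed. We also prove that a spurious minimum exists for the standard action of $S_n$ at every width, and we count spurious minima near the hidden fixed point subspace for arbitrary compact Lie groups and general data.

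## 1 Introduction

*All global minima are alike; each spurious minimum has the wrong signs in its own way.*

Equivariant networks build a known symmetry into their weights [2, 3]. This makes the search space smaller, but it need not make the search easier. Indeed, several methods improve training by temporarily loosening the constraint [4, 5].

Xie and Smidt [1] proposed an explanation. Permuting neurons preserves the loss of the unconstrained network, and the weights fixed by such a permutation may form a hyperplane inside the equivariant subspace. Their main theorem shows that a minimum off this hyperplane is then accompanied by a second one. They point out that the hyperplane condition is strong and should generally fail after a wide layer. Their evidence that the second minimum is spurious, that training finds it, and that relaxation can escape it is experimental.

This leads to our question: **Does equivariance still obstruct optimization when no hidden fixed point subspace separates the parameter space?** We show that it does, and that the obstruction can grow exponentially with the size of the layer.

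Section 2 recalls the setting and the theorem of [1]. Section 3 explains why symmetry alone cannot remove the hyperplane condition and then states our results. Section 4 applies them to familiar architectures. Appendix B discusses other related work.

There are three takeaways.

- The obstruction comes from signs. Each irreducible representation (irrep) of real type in the hidden layer can carry a sign that is invisible to the first two moments of the neurons, however wide the input is.
- With many irreps, wrong signs produce exponentially many bad minima, and failure of gradient flow is the typical outcome.
- For orthonormal teachers, these points are minima only because of the constraint.

## 2 Background

### 2.1 Equivariant networks

Let a finite group $G$ permute $n$ hidden neurons transitively, and let the input $x\in\mathbb R^{nm}$ consist of $m$ copies of this permutation representation (p-rep). We call $m$ the input width. As in the experiments of [1], we consider

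$$f_W(x)=\sum_{i=1}^n \mathrm{ReLU}\big((Wx)_i\big),\qquad L(W)=\mathbb E_{x\sim N(0,I)}\big(f_W(x)-f_V(x)\big)^2 .$$

The unconstrained parameter space is $\Theta=\mathbb R^{n\times nm}$. Let $\mathcal A$ be the algebra of $n\times n$ matrices commuting with $G$. The equivariant subspace $\tilde\Theta$ consists of the matrices whose $m$ blocks lie in $\mathcal A$. The teacher $V$ lies in $\tilde\Theta$, so a local minimum is **spurious** exactly when its loss is positive. Gradient flow always uses the Frobenius metric.

**Definition 2.1 (Generously transitive p-rep).** A p-rep is generously transitive if any two neurons are swapped by some element of $G$.

In this case every matrix in $\mathcal A$ is symmetric. Hence $\mathcal A$ is commutative and is spanned by the orthogonal projectors $E_0,\dots,E_r$ onto the irreps. Here $E_0=J/n$, where $J$ is the all-ones matrix. We put

$$\omega_\lambda=\operatorname{rank}(E_\lambda)/n,\qquad \omega=\max_\lambda\omega_\lambda\ \ge 1/n .$$

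A weight matrix $W\in\tilde\Theta$ is a list of vectors $w_0,\dots,w_r\in\mathbb R^m$, with $a$-th block $\sum_\lambda w_{\lambda,a}E_\lambda$. In these coordinates $WV^\top=\sum_\lambda (w_\lambda\cdot v_\lambda)E_\lambda$.

### 2.2 Parameter symmetries and loss landscapes

A **hidden symmetry** [1] is a group $H$ of parameter symmetries of $\Theta$ that does not preserve $\tilde\Theta$. Assume it acts orthogonally. Let $\Theta_H$ be its fixed point subspace and put $\tilde\Theta_H=\Theta_H\cap\tilde\Theta$. The main theorem of [1] uses four conditions:

- **C1.** $\tilde\Theta=\tilde\Theta_H+(\Theta_H^\perp\cap\tilde\Theta)$.
- **C2.** $\tilde\Theta_H$ has codimension one in $\tilde\Theta$.
- **C3.** The gradient points outward on some sphere about the origin of $\tilde\Theta$.
- **C4.** The minimum of the loss on $\tilde\Theta_H$ is a nondegenerate critical point in $\tilde\Theta$.

Under these conditions, if the constrained loss has a minimum outside $\tilde\Theta_H$, then it has at least two minima.

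Neuron permutations act in the same way on all $m$ blocks, so their fixed point subspaces have codimension divisible by $m$. Thus C2 fails for all of them as soon as $m\ge2$.

## 3 Loss landscape of equivariant networks

We give the statements and the ideas behind them here. Proofs are in Appendix C.

### 3.1 Beyond codimension one

Condition C2 cannot simply be deleted.

**Proposition 3.1.** For $G=S_3$ and $m=2$, there is a polynomial on $\Theta$, invariant under all neuron permutations, that satisfies C1, C3 and C4 and has exactly one local minimum on $\tilde\Theta$. This minimum lies outside $\tilde\Theta_H$.

An extension to wide inputs must therefore use more than the invariance of the loss. We use the **sign flips** $w_\lambda\mapsto s_\lambda w_\lambda$, where $s_\lambda=\pm1$ and $s_0=1$.

A sign flip generally changes the function computed by the network. However, it preserves $WW^\top$ and the first two moments of the neurons. For ReLU, the only part of the loss that changes is of order four and higher in the cosines between student and teacher neurons.

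Now suppose there are many irreps and the signs are random. Then each student neuron is spread thinly over many teacher neurons, so that part of the loss is weak. To change a sign, the student must pass through $w_\lambda\cdot v_\lambda=0$, which spoils the second moment. The weak terms cannot pay this cost, and so the signs stay wrong.

#### Conditions

- **D1.** The hidden p-rep is generously transitive.

  This gives one sign for each irrep. It holds for convolutions with centrally symmetric filters.

- **D2.** The rows of $V$ have norm one and $\|V\|_{\rm op}^2\le\Lambda$.

  The normalization costs nothing, since ReLU is homogeneous. The teacher need not be generic or of full rank.

Call $W\ne0$ **$\varepsilon$-bad** if every cosine between a row of $W$ and a row of $V$ is at most $\varepsilon$ in absolute value, and

$$L(W)\ \ge\ \frac{\pi-3-\varepsilon}{2\pi}\,n .$$

**Theorem 3.2 (Exponentially many spurious minima).** For every $\Lambda\ge1$ and $0<\varepsilon<1/10$ there is $\eta>0$ such that the following holds whenever D1 and D2 hold and $\omega\le\eta$.

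**(a) Minima.** For every $m\ge1$, the loss $L|_{\tilde\Theta}$ has at least

$$2^{1/(3\Lambda^2\omega)}$$

local minima that are $\varepsilon$-bad. They lie in pairwise disjoint compact sets that gradient flow never leaves. If the largest of the $n$ singular values of $V$ is at most twice the smallest, there are at least $(1-\varepsilon)2^r$ of them.

**(b) Training.** Suppose $m\le\omega^{-\eta}$. Draw independent $w_\lambda\sim N(0,\varsigma_\lambda^2I_m)$ with $1\le\varsigma_\lambda^2\le\Lambda$, and rescale $W$ to have unit rows. With probability at least $1-\varepsilon$, the gradient flow started there is $\varepsilon$-bad at all sufficiently large times.

**(c) Relaxation.** If $VV^\top=I$, every minimum constructed in (a) is a critical point of the unconstrained loss at which the Hessian has a negative eigenvalue.

The variance of $f_V$ is at most $(\pi-1)\Lambda n/(2\pi)$, so these minima lose a constant fraction of it. For orthonormal teachers the bound on this fraction approaches $(\pi-3)/(\pi-1)\approx6.6\%$.

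The exponential count does not come from relabeling neurons. The mean and the kinks of $f_W$ determine its first row up to $2n$ choices, and the first row determines $W$. So at most $2n$ points of $\tilde\Theta$ compute the same function.

### 3.2 Other permutation representations

Theorem 3.2 needs many irreps. At the opposite extreme is the standard action of $S_n$, the main example of [1], which has $r=1$. Here there is an exact separating hyperplane at every width. It depends on the teacher, and it equals the hidden fixed point subspace only when $m=1$.

**Theorem 3.3 (One sign, every width).** Let $G$ act 2-transitively on $n\ge3$ neurons. Let $m\ge1$, and let $V\in\tilde\Theta$ be any teacher with $v_0\ne0$ and $v_1\ne0$. Then $L|_{\tilde\Theta}$ has a spurious local minimum with $w_1\cdot v_1<0$, and gradient flow never crosses the hyperplane $w_1\cdot v_1=0$. From any nonzero random initialization whose law is invariant under $w_1\mapsto-w_1$, the loss stays bounded away from zero with probability at least $1/2$.

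Finally, we allow any group, any number of hidden channels, and general data. In exchange, the activation is smooth and the teacher is near the hidden fixed point subspace. The argument adapts the moment expansion that Fan, Sun, Wang and Wu [8] developed for orbit recovery.

Let a compact Lie group $G$, possibly finite, act orthogonally on $\mathbb R^d$. Let $X_1,\dots,X_k$ be homogeneous spaces of $G$ with their invariant probability measures. Consider the squared teacher-student loss for

$$f(x)=\sum_{b=1}^k a_b\int_{X_b}\sigma\big(w_b(i)\cdot x\big)\,di,\qquad w_b:X_b\to\mathbb R^d\ \text{equivariant}.$$

The weights $a_b$ may be trained, or frozen at the teacher's values $a_b^*\neq0$.

#### Conditions

- **E1.** The input law has finite moments of all orders, and its support has nonempty interior.

  It need not be Gaussian or invariant.

- **E2.** The activation $\sigma$ is real analytic, and it and its first three derivatives grow at most polynomially. All but finitely many of its even, or all but finitely many of its odd, Taylor coefficients at $0$ are nonzero.

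  This covers erf, tanh, sigmoid, softplus, SiLU and GELU.

- **E3.** The teacher is $v_b=\beta_b+t\Delta_b$. Here $\pm\beta_1,\dots,\pm\beta_k$ are $2k$ distinct invariant vectors, and each $\Delta_b$ is equivariant, injective and of mean zero.

  At $t=0$ the neurons within each channel coincide.

An irrep has real type if its only equivariant endomorphisms are real scalars. Let $\lambda$ be a nontrivial irrep of real type occurring in $L^2(X_b)$. By Schur's lemma, the $\lambda$-part of the map $x\mapsto\Delta_b(\cdot)\cdot x$ is a real matrix $\Delta_{b\lambda}$ between multiplicity spaces.

Let $\mathcal I$ be the set of pairs $(b,\lambda)$ for which $\Delta_{b\lambda}$ is surjective. For generic $\Delta_b$, this just means that the input has at least as many copies of $\lambda$ as $L^2(X_b)$ does. The relabelings $\prod_b\mathrm{Aut}_G(X_b)$ act orthogonally on the multiplicity spaces. Taking determinants gives a homomorphism to $\{\pm1\}^{\mathcal I}$, and we let $\iota$ be the size of its image.

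**Theorem 3.4 (Arbitrary groups).** Under E1–E3, for all sufficiently small $t>0$, the constrained loss has at least $2^{|\mathcal I|}$ local minima, of which at least $2^{|\mathcal I|}-\iota$ are spurious.

## 4 Examples

### 4.1 Convolutions

For fixed $\Lambda$ and large $n$, Theorem 3.2 gives the following lower bounds on the number of spurious minima. Filters have unrestricted support.

| Layer | Bound on $\omega$ | Any teacher satisfying D2 | Condition number at most 2 |
|---|---|---|---|
| Circular convolution, even filters | $2/n$ | $2^{n/(6\Lambda^2)}$ | $(1-o(1))\,2^{\lfloor n/2\rfloor}$ |
| Periodic square images, filters with the symmetry of the square | $8/n$ | $2^{n/(24\Lambda^2)}$ | $(1-o(1))\,2^{n/8-1}$ |
| Group convolution on $\mathbb Z_2^k$, with $n=2^k$ | $1/n$ | $2^{n/(3\Lambda^2)}$ | $(1-o(1))\,2^{n-1}$ |

Suppose the $v_\lambda$ are independent standard Gaussian vectors, normalized as in D2. By a $\chi^2$ tail bound, the condition number is at most 2 with high probability once $m$ exceeds a large constant times $\log n$. So for $\log n\ll m\le n^{o(1)}$, the last column applies to a typical teacher, and gradient flow fails with probability tending to one.

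### 4.2 Permutation equivariance and $S^2$ signals

Theorem 3.4 gives the following counts for generic $\Delta_b$.

- With $k$ channels of the standard p-rep of $S_n$, $n\geq3$, and an input containing that p-rep, there are at least $2^k-1$ spurious minima.
- For one spherical signal with input $0\oplus1\oplus\dots\oplus\ell_{\max}$, the only nontrivial relabeling is the antipodal map. There are at least $2^{\ell_{\max}}-2$ spurious minima.

The proof also shows that, to leading order in $t$, all of these minima are equally far from the hidden fixed point subspace. This agrees with a pattern observed in the plots of [1].

## 5 Conclusion

We have replaced the codimension-one condition by a mechanism that works at every input width. For symmetric convolutions it yields exponentially many minima with a quantified loss, and it makes training fail with high probability. For orthonormal teachers, relaxation turns these minima into saddles, which answers a question of [1] in this setting.

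Several limits remain. The theorem of [1] applies to abstract invariant losses, while ours concern two-layer teacher-student losses; Proposition 3.1 shows that some restriction is necessary. We do not treat students with more hidden channels than the teacher, or filters of small support. Part (c) of Theorem 3.2 gives a descent direction, but it does not show that relaxed training reaches zero loss. We also do not know whether the bound on $m$ in part (b) is needed.

## A Notation

| Symbol | Meaning |
|---|---|
| $A_j$, $\hat A_\lambda$ | For $A\in\mathcal A$, the entry $A_{1j}$ and the eigenvalue on $E_\lambda$ |
| $\phi[A]$ | The function $\phi$ applied entrywise; the result is again in $\mathcal A$ |
| $[A]_k$ | The $\ell^k$ norm of a row of $A$; all rows are permutations of each other |
| $\lVert b\rVert_k$, $\langle b,b'\rangle$ | Norm and inner product of scalar or vector sequences indexed by $\lambda$, with probability weights $\omega_\lambda$ |
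| $\rho$, $U$ | $W=\rho U$, where $U$ has unit rows, so that $\lVert u\rVert_2=1$ |
| $P,\ C,\ Q$ | $UU^\top,\ UV^\top,\ VV^\top$, with eigenvalues $p_\lambda,\ c_\lambda,\ q_\lambda$ |
| $\bar v_\lambda$ | A unit vector with $v_\lambda=\sqrt{q_\lambda}\,\bar v_\lambda$ |
| $\xi_\lambda,\ y_\lambda$ | $u_\lambda=\xi_\lambda\bar v_\lambda+y_\lambda$ with $y_\lambda\perp\bar v_\lambda$, so that $c_\lambda=\sqrt{q_\lambda}\,\xi_\lambda$ |

## B Other related works

For shared weights and Gaussian inputs, Brutzkus and Globerson [10] gave an overlapping filter on which gradient descent fails with constant probability. Du et al. [11] found a spurious minimum for non-overlapping filters with a trained output layer. Theorem 3.2 gives exponentially many minima and a failure probability tending to one, for every teacher satisfying D2. Kiani et al. [17] prove statistical query lower bounds for classes of equivariant networks, which is a different kind of obstruction. Liu [7] detects critical orbits using equivariant degree. Nordenfors et al. [16] show that equivariant critical points persist under augmented training and can lose stability there. Part (c) of our theorem proves this instability for an exponentially large family.

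For unconstrained ReLU networks, spurious minima are studied in [12–15]. The families described in [13, 14] for orthonormal teachers have student neurons largely aligned or anti-aligned with teacher neurons. Ours are nearly orthogonal to all teacher neurons. Exponentially many minima on specially constructed data go back to [18].

Several of our tools are borrowed. The expansion of the Gaussian loss by degree, and the idea that low degrees are fitted first, appear in [19, 20]. The potential in Appendix C.5 is a variant of the relative entropy used for replicator dynamics. The leading term in Appendix C.6 is the $\ell^4$ objective of [23]. Theorem 3.4 is closest to [8, 9], where spurious minima of a high-noise likelihood are found among signals with the correct first two moments. It also uses expansion about merged neurons [21] and a form of strong identifiability [22].

## C Proofs

### C.1 Preliminaries

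Assume D1 and D2. Constants in $O(\cdot)$ depend only on $\Lambda$ unless stated otherwise. For $A,B\in\mathcal A$ we have

$$\sum_jA_jB_j=\langle\hat A,\hat B\rangle,\quad \sum_jA_j=\hat A_0,\quad |\hat A_\lambda|\le[A]_1,\quad [A]_\infty\le\|\hat A\|_1,\quad [A]_4\le\|\hat A\|_{4/3}.\tag{1}$$

The first identity computes $\operatorname{tr}(AB)/n$. The fourth statement holds because $E_\lambda$ is positive semidefinite with diagonal $\omega_\lambda$, so its entries are at most $\omega_\lambda$ in absolute value. The fifth follows from the first and fourth by Riesz–Thorin interpolation. In particular, $[C]_2^2\le\langle p,q\rangle\le\Lambda$.

**Lemma C.1 (Random signs).** Let $B_s=\sum_\lambda s_\lambda b_\lambda E_\lambda$, where $s_0=1$ and the other signs are independent and uniform. Then $(\mathbb E[B_s]_3^3)^{1/3}\le3\omega^{1/6}\|b\|_2$.

*Proof.* The term $\lambda=0$ has $[b_0E_0]_3=|b_0|n^{-2/3}\le\omega^{1/6}\|b\|_2$. Entry $j$ of the remaining sum is a Rademacher sum with variance $t_j^2=\sum_{\lambda\ge1}b_\lambda^2(E_\lambda)_j^2$, so its third absolute moment is at most $\sqrt3\,t_j^3$. Now use $t_j^2\le\omega\|b\|_2^2$ and $\sum_jt_j^2\le\|b\|_2^2$. ∎

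If vectors $w,v$ have cosine $t$, then $\mathbb E\,\mathrm{ReLU}(w\cdot x)\mathrm{ReLU}(v\cdot x)=|w||v|\kappa(t)/(2\pi)$ by [6], where

$$\kappa(t)=\sqrt{1-t^2}+t\big(\tfrac\pi2+\arcsin t\big)=1+\tfrac\pi2t+F(t),\qquad F(t)=\tfrac12t^2+h(t).$$

Here $F'=\arcsin$, and $h(t)=t^4/24+\cdots$ is an even power series with nonnegative coefficients. We have $h(1)=(\pi-3)/2$, $\ 0\le h(t)\le h(1)t^4$ and $|h'(t)|\le|t|^3$.

Put $\ell=2\pi L/n$ and $R=\sum_jh(C_j)\le\Lambda$. Then

$$\ell=n(\rho-1)^2+\tfrac\pi2|\rho u_0-v_0|^2+\sum_j\big(\rho^2F(P_j)-2\rho F(C_j)+F(Q_j)\big).\tag{2}$$

Since $c_\lambda^2\le p_\lambda q_\lambda$, and $P$ and $Q$ have unit diagonal,

$$\ell\ge n(\rho-1)^2+\tfrac\pi2|\rho u_0-v_0|^2+\tfrac12\|\rho p-q\|_2^2+(\rho^2+1)h(1)-2\rho R.\tag{3}$$

Hence for large $n$,

$$\ell=O(1)\quad\Longrightarrow\quad\rho=1+O(n^{-1/2}),\quad |u_0|=O(1),\quad\|p\|_2=O(1).\tag{4}$$

Differentiating the kernel gives the unconstrained gradient at a nonzero point of $\tilde\Theta$:

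$$\pi\nabla L=\gamma U+\rho\,\kappa'[P]U-\kappa'[C]V,\qquad\gamma=\sum_j\Big(\rho\sqrt{1-P_j^2}-\sqrt{1-C_j^2}\Big).\tag{5}$$

This lies in $\tilde\Theta$, so it is also the constrained gradient. It is locally Lipschitz because angles between nonzero vectors are locally Lipschitz. After rescaling time, gradient flow reads

$$\dot\rho=\sum_j\big(\kappa(C_j)-\rho\kappa(P_j)\big),\qquad\dot U=-\nu U-\kappa'[P]U+\rho^{-1}\kappa'[C]V,\tag{6}$$

where $\nu=\sum_j\big(\rho^{-1}C_j\kappa'(C_j)-P_j\kappa'(P_j)\big)$. Since $-\pi n\rho\le\dot\rho\le\pi n$, the flow exists for all positive times and never reaches $0$.

### C.2 The part of the loss that ignores signs

On the simplex $\{p\ge0:\langle p,1\rangle=1\}$, with $P=\sum p_\lambda E_\lambda$, define

$$\Phi(p)=\sum_jF(P_j)-\langle q,p\rangle,\qquad g(p)=\nabla\Phi(p)=\widehat{\arcsin[P]}-q .$$

The function $\Phi-\frac12\|p\|_2^2$ is convex, so $\Phi$ has a unique minimizer $p^\circ$. Put

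$$z_\lambda=\sqrt{p^\circ_\lambda q_\lambda},\qquad Z_s=\sum_\lambda s_\lambda z_\lambda E_\lambda,\qquad\nu^\circ=-\langle g(p^\circ),p^\circ\rangle.$$

**Lemma C.2.**

1. If $p^\circ_\lambda>0$, then $g_\lambda(p^\circ)=-\nu^\circ$.
2. We have $p^\circ_\lambda\le2\Lambda$ for all $\lambda$, and $\|z\|_2\ge1$.
3. The off-diagonal entries of $P^\circ$ are at most $\cos(1/(4\Lambda))$ in absolute value.
4. If $\max q\le4\min q$, then $P^\circ=\sin[Q]+(1-\sin1)I$, and $z_\lambda\ge1/6$ for all $\lambda$.

*Proof.* Optimality on the simplex gives $g_\lambda(p^\circ)\ge-\nu^\circ$, with equality on the support $\Sigma$ of $p^\circ$. This proves item 1 and gives

$$\arcsin[P^\circ]\succeq Q-\nu^\circ I.$$

Comparing diagonals shows that $-\nu^\circ\le\pi/2-1$. By the Schur product theorem, $b=\widehat{h'[P^\circ]}$ is nonnegative. On $\Sigma$ we have $p^\circ+b=q-\nu^\circ$, so $p^\circ\le2\Lambda$. Also $F(1)-\|z\|_2^2\le\Phi(p^\circ)\le\Phi(1)=F(1)-1$. This proves item 2.

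Next, sum $p^\circ+b=q-\nu^\circ$ over $\Sigma$ with weights $\omega_\lambda$. Since $\langle q,1\rangle=1$,

$$-\nu^\circ\sum_\Sigma\omega_\lambda\ \ge\ \sum_\Sigma\omega_\lambda b_\lambda\ \ge\ \frac{\langle b,p^\circ\rangle}{2\Lambda}=\frac{\sum_jP^\circ_jh'(P^\circ_j)}{2\Lambda}\ \ge\ \frac{h'(1)}{2\Lambda}\ \ge\ \frac1{4\Lambda}.$$

Thus $\arcsin[P^\circ]\succeq I/(4\Lambda)$. Testing on $\mathbf e_i\pm\mathbf e_j$ gives item 3.

For item 4, every entrywise power of $Q$ lies between $0$ and $(\max q)I$, again by the Schur product theorem. Hence $\sin[Q]\succeq\big(\min q-(\sinh1-1)\max q\big)I\succeq0$. The proposed matrix therefore has unit diagonal and eigenvalues at least $1-\sin1$. Its entrywise arcsine differs from $Q$ by a multiple of $I$, so it is the minimizer. Finally $\min q\ge1/4$, and $(1-\sin1)/4>1/36$. ∎

Define

$$D(U)=\Phi(p)-\Phi(p^\circ)+\langle q,|y|^2\rangle+\tfrac\pi2|u_0-v_0|^2 .$$

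This function is invariant under sign flips. Strong convexity gives

$$D\ge\tfrac12\|p-p^\circ\|_2^2+\langle q,|y|^2\rangle+\tfrac\pi2|u_0-v_0|^2.\tag{7}$$

Let $\ell^\circ=\Phi(p^\circ)+\sum_jF(Q_j)=O(1)$. Note that $\|c\|_2^2=\langle q,p\rangle-\langle q,|y|^2\rangle$. By (2) and (4), whenever $\ell=O(1)$,

$$\ell-\ell^\circ=n(\rho-1)^2+D-2R+O(n^{-1/2}).\tag{8}$$

When $\rho=1$, this identity holds for every $U$ with no error term.

Finally, $\big||c_\lambda|-z_\lambda\big|\le\sqrt{q_\lambda}\,\big(|p_\lambda-p_\lambda^\circ|^{1/2}+|y_\lambda|\big)$. Hölder's inequality, $\|\sqrt q\|_2=1$ and (7) give

$$\big\||c|-z\big\|_{4/3}\le(2D)^{1/4}+D^{1/2},\qquad\big\||c|-z\big\|_2\le\sqrt\Lambda\,(2D)^{1/4}+D^{1/2}.\tag{9}$$

### C.3 Traps

**Lemma C.3 (Wrong signs are stable).** There is $k_0=k_0(\Lambda)\in(0,1/10]$ with the following property. Let $0<\delta\le1$ and $0<\tau\le k_0\delta$, and let $n$ be sufficiently large in terms of $\Lambda$ and $\tau$. Suppose $S\subseteq\{1,\dots,r\}$ and $s\in\{\pm1\}^{r+1}$ satisfy

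$$z_\lambda\ge\delta\ \text{ on }S,\qquad[Z_s]_3+2\|z\mathbf 1_{S^c}\|_2\le\tau/10,\tag{10}$$

where the complement is taken in $\{0,\dots,r\}$. Let $\mathcal T(S,s)$ be the set of nonzero $W\in\tilde\Theta$ with

$$\ell\le\ell^\circ+\tau^4/4,\qquad D\le\tau^4,\qquad s_\lambda\xi_\lambda\ge\max\big(\tfrac12\sqrt{p_\lambda^\circ},\,|y_\lambda|\big)\ \text{ for }\lambda\in S.$$

Then $\mathcal T(S,s)$ is compact and forward invariant, and it contains a local minimum of $L|_{\tilde\Theta}$. On this set, $[C]_4\le\sqrt2\,\tau$ and $\ell\ge\pi-3-\tau$.

*Proof.* Write $\mathcal T=\mathcal T(S,s)$. Compactness follows from (4).

*Step 1: the constraint on $D$ is never active.* On $\mathcal T$ we have $|c-sz|\le\big||c|-z\big|+2z\mathbf 1_{S^c}$. By (1), (9) and (10),

$$[C]_4\le\tau/10+2^{1/4}\tau+\tau^2\le\sqrt2\,\tau,\qquad[C]_3\le[Z_s]_3+\|c-sz\|_2=O(\tau).$$

Hence $2R\le(\pi-3)[C]_4^4<0.6\,\tau^4$. Now (8) gives $D\le0.85\,\tau^4+O(n^{-1/2})<\tau^4$, and (3) gives $\ell\ge\pi-3-\tau$.

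*Step 2: the motion of one irrep.* Let $\chi=\widehat{h'[C]}$. By (1), $|\chi_\lambda|\le[C]_3^3=O(\tau^3)$. For $\lambda\in S$, equation (6) reads

$$\dot\xi_\lambda=-\alpha_\lambda\xi_\lambda+\rho^{-1}\sqrt{q_\lambda}\,(c_\lambda+\chi_\lambda),\qquad\dot y_\lambda=-\alpha_\lambda y_\lambda,\tag{11}$$

where $\alpha_\lambda=\nu+\widehat{\arcsin[P]}_\lambda$. By item 1 of Lemma C.2,

$$\alpha_\lambda=q_\lambda+p_\lambda-p_\lambda^\circ+(\nu-\nu^\circ)+\big(\widehat{h'[P]}_\lambda-\widehat{h'[P^\circ]}_\lambda\big).$$

We claim that both bracketed terms are $O(\tau^2)$. By (7), $[P-P^\circ]_2\le\sqrt2\tau^2$. So by item 3 of Lemma C.2, for small $k_0$ the off-diagonal entries of both matrices lie in a compact subinterval of $(-1,1)$ depending only on $\Lambda$. On that interval, $h'(t)$ and $t\arcsin t$ both have derivative $O(|t|)$. The diagonals of $P$ and $P^\circ$ agree. So for either function $\phi$, Cauchy–Schwarz gives

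$$\sum_j|\phi(P_j)-\phi(P^\circ_j)|=O\big(([P]_2+[P^\circ]_2)\,[P-P^\circ]_2\big)=O(\tau^2).$$

By (1), this bounds the second bracket. For the first, compare

$$\nu=\tfrac\pi2u_0\cdot(\rho^{-1}v_0-u_0)+\rho^{-1}\Big(\|c\|_2^2+\sum_jC_jh'(C_j)\Big)-\sum_jP_j\arcsin P_j$$

with $\nu^\circ=\|z\|_2^2-\sum_jP_j^\circ\arcsin P_j^\circ$. By (7), both $|u_0-v_0|$ and $\|c\|_2^2-\|z\|_2^2=\langle q,p-p^\circ\rangle-\langle q,|y|^2\rangle$ are $O(\tau^2)$. Also $\sum_jC_jh'(C_j)=O(\tau^4)$ and $\rho-1=O(\tau^2)$. This proves the claim. Therefore

$$\alpha_\lambda=q_\lambda+p_\lambda-p_\lambda^\circ+O(\tau^2),\qquad\dot\xi_\lambda=\big(p_\lambda^\circ-p_\lambda+O(\tau^2)\big)\xi_\lambda+O(\tau^3).\tag{12}$$

*Step 3: invariance.* Let $\lambda\in S$, so that $p_\lambda^\circ\ge\delta^2/\Lambda$. If $s_\lambda\xi_\lambda=\frac12\sqrt{p_\lambda^\circ}$, then $p_\lambda\le2\xi_\lambda^2=p_\lambda^\circ/2$. So (12) gives $s_\lambda\dot\xi_\lambda>0$ for small $k_0$. If $s_\lambda\xi_\lambda=|y_\lambda|$, then (11) gives

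$$\frac d{dt}\big(s_\lambda\xi_\lambda-|y_\lambda|\big)=\rho^{-1}\sqrt{q_\lambda}\,s_\lambda(c_\lambda+\chi_\lambda)\ge\rho^{-1}\sqrt{q_\lambda}\,\big(\delta/2-O(\tau^3)\big)>0.$$

Thus the flow points strictly inward at every active constraint on $\xi_\lambda$. The loss does not increase, and the constraint on $D$ is slack. Hence $\mathcal T$ is forward invariant.

*Step 4: a local minimum.* Take $\rho=1$, $u_0=v_0$, and $u_\lambda=\vartheta s_\lambda\sqrt{p_\lambda^\circ}\,\bar v_\lambda$ for $\lambda\ge1$. Here $\vartheta=1+O(1/n)$ is chosen to give unit rows. Then $\|p-p^\circ\|_2=O(n^{-1/2})$, and convexity gives $D\le\langle g(p),p-p^\circ\rangle=O(n^{-1/2})$. By (8), this point lies in $\mathcal T$ and has $\ell<\ell^\circ+\tau^4/4$.

Now minimize $\ell$ over $\mathcal T$. By forward invariance, a minimizer is a critical point. No constraint on $\xi_\lambda$ is active there, since Step 3 would give a nonzero velocity. The constraints on $\ell$ and $D$ are also slack. So the minimizer is an interior point, and hence a local minimum on $\tilde\Theta$. ∎

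### C.4 Proof of Theorem 3.2(a)

We first choose a scale at which the small values of $z$ are negligible. Let $k_1=\min(k_0,\varepsilon/2)$ and $\theta=k_1/200$. The sets

$$\{\lambda:\theta^{i+1}\le z_\lambda<\theta^i\},\qquad 1\le i\le\lceil\theta^{-2}\rceil,$$

are disjoint, so one of them has total weight at most $\theta^2$. For that $i$, put

$$\delta=\theta^i,\qquad\tau=k_1\delta,\qquad S=\{\lambda\ge1:z_\lambda\ge\delta\}.$$

The number $\tau$ lies in a finite set determined by $\Lambda$ and $\varepsilon$. Since $n\ge1/\eta$, we may assume that $n$ is large enough for Lemma C.3. Moreover, $\|z\mathbf 1_{S^c}\|_2^2\le2\theta^2\delta^2+2\Lambda^2/n$, so

$$\|z\mathbf 1_{S^c}\|_2\le2\theta\delta=\tau/100.\tag{13}$$

By Lemma C.1 and Markov's inequality, for small $\eta$ at least a fraction $1-\varepsilon$ of the sign flips have $[Z_s]_3\le\tau/20$. These satisfy (10), and they have at least $(1-\varepsilon)2^{|S|}$ distinct restrictions to $S$. Distinct restrictions give disjoint traps. Each trap contains a local minimum, and all of its points are $\varepsilon$-bad.

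By item 2 of Lemma C.2 and (13),

$$2\Lambda^2\omega|S|\ge\|z\mathbf 1_S\|_2^2\ge0.99.$$

So $(1-\varepsilon)2^{|S|}\ge2^{1/(3\Lambda^2\omega)}$ for small $\eta$. If the condition number of $V$ is at most 2, then item 4 of Lemma C.2 gives $S=\{1,\dots,r\}$. ∎

### C.5 Proof of Theorem 3.2(b)

Keep $\delta,\tau,S$ as above. In this subsection, constants may depend on $\varepsilon$ as well as $\Lambda$. We compare the true flow with one that commutes with sign flips, and show that the true flow enters a trap.

*Step 1: initialization.* Divide the Gaussian vectors by $\sqrt m$, which does not change the normalized matrix. Then $\|w\|_2^2$ has mean in $[1,\Lambda]$ and variance $O(\omega)$. Also $\mathbb E\|w\|_4^4$ and $\mathbb E|w_0|^2$ are $O(1)$, and $\mathbb E\big|\log|w_\lambda\cdot\bar v_\lambda|\big|=O(1+\log m)$. So with probability at least $1-\varepsilon/2$, the normalized initial point satisfies

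$$\|p\|_2=O(1),\qquad|u_0|=O(1),\qquad\big\|\log|\xi|\big\|_1=O(1+\log m).\tag{14}$$

Both this event and the initial law are invariant under sign flips. It therefore suffices to fix a point satisfying (14) and start from a uniformly random sign flip of it.

The initial value of $\ell$ is $O(1)$. Hence (4) holds at all times, and $\nu=O(1)$. By (6), $\dot\rho=-n(\rho-1)+O(1)$. Since $\rho(0)=1$, we get $\rho=1+O(1/n)$ at all times.

*Step 2: the reference flow.* Let $\tilde U$ start at the same point and follow the gradient flow of $D/2$ on the sphere $\|u\|_2=1$:

$$\dot{\tilde U}=-\tilde\nu\tilde U-\kappa'[\tilde P]\tilde U+\big(\tfrac\pi2J+\tilde C\big)V.$$

Writing $\tilde g=g(\tilde p)$, the multiplier is

$$\tilde\nu=\tfrac\pi2\tilde u_0\cdot(v_0-\tilde u_0)-\langle\tilde g,\tilde p\rangle-\langle q,|\tilde y|^2\rangle .$$

This flow commutes with sign flips. So Lemma C.1 gives, at every time,

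$$\mathbb E[\tilde C]_3^2=O(\omega^{1/3}).\tag{15}$$

Since $D(\tilde U)$ does not increase, $\|\tilde p\|_2$ and $|\tilde u_0|$ stay $O(1)$. So do $\tilde\nu$ and $\tilde g_0=\tilde p_0+\sum_jh'(\tilde P_j)-q_0$. In coordinates,

$$\dot{\tilde\xi}_\lambda=-(\tilde\nu+\tilde g_\lambda)\tilde\xi_\lambda\quad(\lambda\ge1),\qquad\dot{\tilde u}_0=-\tfrac{\pi n}2(\tilde u_0-v_0)+O(1).$$

Consider the potential

$$\Psi=\sum_{\lambda\ge1}\omega_\lambda p_\lambda^\circ\log|\tilde\xi_\lambda|+\frac{v_0\cdot\tilde u_0}n .$$

Substituting the formula for $\tilde\nu$ and using the convexity of $\Phi$, we find

$$\dot\Psi=\langle\tilde g,\tilde p-p^\circ\rangle+\langle q,|\tilde y|^2\rangle+\tfrac\pi2|\tilde u_0-v_0|^2+O(1/n)\ \ge\ D(\tilde U)-O(1/n).$$

The inequality $\log|\xi|\le|\xi|$ bounds $\Psi$ above by a constant, and (14) gives $\Psi(0)\ge-O(1+\log m)$. As $D(\tilde U)$ is nonincreasing,

$$D(\tilde U(t))=O\Big(\frac{1+\log m}t+\frac1n\Big).\tag{16}$$

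*Step 3: comparison.* Put

$$d_1=\|u-\tilde u\|_2^2,\qquad d_2=\|p-\tilde p\|_2^2+|u_0-\tilde u_0|^2 .$$

With $b=\widehat{\kappa'[P]}$ and $\tilde b=\widehat{\kappa'[\tilde P]}$,

$$\tfrac12\dot d_1=-\langle u-\tilde u,\nu u-\tilde\nu\tilde u\rangle-\langle u-\tilde u,bu-\tilde b\tilde u\rangle+\sum_j(C_j-\tilde C_j)\big(\rho^{-1}\kappa'(C_j)-\tfrac\pi2-\tilde C_j\big).$$

The first inner product equals $(\nu+\tilde\nu)d_1/2=O(d_1)$, because $u$ and $\tilde u$ are unit vectors.

The second inner product equals

$$\tfrac12\big\langle b+\tilde b,|u-\tilde u|^2\big\rangle+\tfrac12\sum_j\big(\kappa'(P_j)-\kappa'(\tilde P_j)\big)(P_j-\tilde P_j).$$

This is at least $d_2/2$. Indeed $\kappa''\ge1$, and the Schur product theorem gives $b,\tilde b\ge0$ and $b_0,\tilde b_0\ge\pi n/2$.

The last sum equals $[C-\tilde C]_2^2+\sum_j(C_j-\tilde C_j)h'(C_j)+O(1/n)$. Here $[C-\tilde C]_2^2\le\Lambda d_1$, and

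$$[h'[C]]_2\le[C]_3^3\le\Lambda[C]_3\le\Lambda\big([\tilde C]_3+\sqrt{\Lambda d_1}\big).$$

Altogether, for some $K=K(\Lambda,\varepsilon)\ge1$,

$$\dot d_1+d_2\le K\big(d_1+[\tilde C]_3^2+1/n\big),\qquad d_1(0)=0.$$

Gronwall's inequality and (15) give

$$\mathbb E\int_0^{2T}\big(d_1+d_2+[\tilde C]_3^2\big)\,dt=O\big(e^{3KT}\omega^{1/3}\big).$$

Take $T=\log(1/\omega)/(18K)$, which exceeds 1 for small $\eta$. By Markov's inequality, with probability at least $1-\varepsilon/2$ there is a time $t\in[T,2T]$ at which $d_1+d_2+[\tilde C]_3^2=O(\omega^{1/6})$.

*Step 4: entering a trap.* We work at this time, and write $o(1)$ for quantities that tend to zero uniformly as $\eta\to0$. Since $\log m\le\eta\log(1/\omega)$, equation (16) gives $D(\tilde U)=o(1)$. The formula

$$D=\sum_jF(P_j)-\|c\|_2^2+\tfrac\pi2|u_0-v_0|^2-\Phi(p^\circ)$$

and Cauchy–Schwarz give $|D(U)-D(\tilde U)|=O(\sqrt{d_1+d_2})$. Together with (8) and $\rho=1+O(1/n)$, this yields

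$$D(U)=o(1),\qquad[C]_3=o(1),\qquad\ell\le\ell^\circ+o(1).$$

Let $s'_\lambda$ be the sign of $\xi_\lambda$, chosen arbitrarily if $\xi_\lambda=0$, and put

$$S'=\{\lambda\in S:\ |y_\lambda|^2\le p_\lambda^\circ/4,\ \ p_\lambda\ge p_\lambda^\circ/2\}.$$

On $S'$ we have $\xi_\lambda^2\ge p_\lambda^\circ/4\ge|y_\lambda|^2$. For $\lambda\in S\setminus S'$, either $q_\lambda|y_\lambda|^2\ge\delta^2/4$ or $|p_\lambda-p_\lambda^\circ|\ge\delta^2/(2\Lambda)$. By (7), these indices have total weight $o(1)$. So (13) and (9) give

$$\|z\mathbf 1_{S'^c}\|_2\le\tau/100+o(1),\qquad[Z_{s'}]_3\le[C]_3+\big\||c|-z\big\|_2=o(1).$$

For small $\eta$, the pair $(S',s')$ satisfies (10) and $W(t)\in\mathcal T(S',s')$. By Lemma C.3, the flow is $\varepsilon$-bad from then on. The two excluded events have total probability at most $\varepsilon$. ∎

### C.6 Proof of Theorem 3.2(c)

Here $q=p^\circ=1$ and $S=\{1,\dots,r\}$. Let $W$ be one of the minima. By (5), it is a critical point on $\Theta$. By Steps 1 and 2 of Lemma C.3, no student neuron is parallel to a teacher neuron or to another student neuron. So $L$ is smooth near $W$.

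For $\lambda\ge1$ we have $|\xi_\lambda|\ge1/2$. Equations (12) and (11) then give $p_\lambda=1+O(\tau^2)$ and $y_\lambda=0$. Thus $|c_\lambda|=1+O(\tau^2)$.

Choose an entry of $C$ of largest absolute value, $\mu=|C_{ij}|\in(0,\sqrt2\tau]$. Put

$$\Pi=I-E_0,\qquad\mathbf a=\Pi C\mathbf e_i,\qquad\mathbf b=\Pi\mathbf e_j,\qquad A=\mathbf a\mathbf b^\top-\mathbf b\mathbf a^\top .$$

Then $|\mathbf a|^2$ and $|\mathbf b|^2$ are $1+O(\tau)$, and $\mathbf a\cdot\mathbf b=C_{ij}-c_0/n=O(\tau)$.

Rotate the student along the curve $W_t=W\exp(tV^\top AV)$ in $\Theta$. This preserves $WW^\top$ and replaces $C$ by $Ce^{tA}$. The sum of the squared entries of $Ce^{tA}$ is constant. So is the sum of its entries, because $A\mathbf 1=0$. Hence

$$L(W_t)=\text{const}-\frac\rho\pi\,\mathcal H(t),\qquad\mathcal H(t)=\sum_{k,l}h\big((Ce^{tA})_{kl}\big).$$

With $N=h'[C]\,C$, we have

$$\mathcal H''(0)=\sum_{k,l}h''(C_{kl})(CA)_{kl}^2+\operatorname{tr}(NA^2).$$

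Every term of the sum is nonnegative. Since $h''(\mu)\ge\mu^2/2$ and $(CA)_{ij}=|\mathbf a|^2|\mathbf b|^2-(\mathbf a\cdot\mathbf b)^2$, the term $(i,j)$ alone is at least $(\frac12-O(\tau))\mu^2$. Next,

$$\operatorname{tr}(NA^2)=2(\mathbf a\cdot\mathbf b)\,\mathbf a^\top N\mathbf b-|\mathbf b|^2\,\mathbf a^\top N\mathbf a-|\mathbf a|^2\,\mathbf b^\top N\mathbf b .$$

The three bilinear forms are entries of $\Pi\,h'[C]\,C^k$ for $k=2,3,1$ respectively. By (1), each is at most $(1+O(\tau))\|\chi\|_1$ in absolute value. Since $[C]_2\le1$,

$$\|\chi\|_1\le\|\chi\|_2=[h'[C]]_2\le h'(\mu)/\mu=(1+O(\tau))\mu^2/6 .$$

Therefore $\mathcal H''(0)\ge\big(\frac12-\frac13-O(\tau)\big)\mu^2$. This is positive provided $k_0$ was chosen small enough. So $L$ has negative second derivative along a curve through a critical point. ∎

### C.7 Proof of Theorem 3.3

A 2-transitive action satisfies D1 with $r=1$, and $\hat A_1=A_{11}-A_{12}$ for $A\in\mathcal A$. Normalize $V$ to have unit rows. By (3), the loss is coercive, so it attains its minimum on the half-space $\{w_1\cdot v_1\le0\}$. We show that no point with $w_1\cdot v_1=0$ is a minimizer.

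- If $W=0$, then moving in the direction $(v_0,0)$ lowers the loss, because $\sum_j\kappa(C_j)>0$ in that direction.
- If $w_1\ne0$, replace it by $-|w_1|\bar v_1$. This preserves $\rho$, $P$ and $\sum_jC_j$, and it makes the previously constant entries $C_j$ nonconstant. Since $\kappa$ is strictly convex, $\sum_j\kappa(C_j)$ increases and the loss falls.
- If $w_1=0$ and $w_0\ne0$, move along $w_1=-tv_1$. By (5), the derivative of the loss at $t>0$ is a positive multiple of
$$\big(\gamma+\rho\,\widehat{\kappa'[P]}_1\big)|u_1|^2-\big(\kappa'(C_{11})-\kappa'(C_{12})\big)(C_{11}-C_{12}).$$
The subtracted term is nonnegative. As $t\to0$, we have $P\to J$ and $C\to aJ$, where $|a|\le\sqrt{q_0/n}<1$ because $v_1\ne0$. So the coefficient of $|u_1|^2$ tends to $-n\sqrt{1-a^2}<0$, and the loss falls for small $t$.

The minimizer therefore lies in the open half-space and is a local minimum on $\tilde\Theta$.

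To see that it is spurious, suppose $f_W=f_V$. The teacher rows have pairwise cosine $Q_{12}\in[-1/(n-1),1)$, so no two are parallel. Comparing means and kinks shows that the rows of $W$ are those of $V$, up to order and sign.

Comparing odd parts gives $w_0=v_0\ne0$. Thus all rows of $W$ and $V$ have the same nonzero projection onto the invariant vectors, and all signs are positive. The first row of $W$ is fixed by the stabilizer of neuron 1. This stabilizer fixes no other neuron, since $n\ge3$. Hence $W=V$, which lies outside the half-space.

Finally, $C$ is constant on the hyperplane, so $\widehat{\kappa'[C]}_1=0$ there. By (5), the gradient is tangent to the hyperplane, and uniqueness of solutions prevents any crossing. A symmetric initialization lies in the closed half-space with probability at least $1/2$, and the loss has a positive minimum on that set. ∎

### C.8 Proof of Theorem 3.4

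*Step 1: identifiability.* Let $\mu$ be a compactly supported Schwartz distribution in the variable $w\in\mathbb R^d$, whose support is disjoint from its own negative. We claim that if $\mu(\sigma(w\cdot x))=0$ for almost every input $x$, then $\mu=0$.

This expression is analytic in $x$, so by E1 it vanishes identically. Expanding at $x=0$ gives $\sigma^{(j)}(0)\,\mu((w\cdot x)^j)=0$ for all $j$ and $x$. By E2, either the even or the odd part of $\mu$ has a polynomial Fourier transform, and is therefore supported at the origin. But $\mu$ and its reflection have disjoint supports that avoid the origin. So $\mu=0$.

*Step 2: the limiting loss.* Write the student as

$$a_b=a_b^*+t^2\alpha_b,\qquad w_b=\beta_b+t^2\phi_b+tY_b,$$

where $\phi_b$ is an invariant vector and $Y_b$ is equivariant with mean zero. For $t>0$ these are affine coordinates on the whole constrained space. Omit $\alpha_b$ if $a_b$ is frozen.

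Put $M(Y)=\int Y(i)Y(i)^\top di$. By Taylor's theorem, $t^{-2}(f-f_{\rm teacher})$ converges to

$$\sum_b\Big(\alpha_b\,\sigma(\beta_b\cdot x)+a_b^*\sigma'(\beta_b\cdot x)\,\phi_b\cdot x+\tfrac12a_b^*\sigma''(\beta_b\cdot x)\,x^\top\big(M(Y_b)-M(\Delta_b)\big)x\Big).$$

By E1 and E2, the convergence holds in $L^2$, uniformly on compact parameter sets. So $t^{-4}L$ converges locally uniformly to the squared norm $L_\infty$ of this expression.

Apply Step 1 to point masses at the $\beta_b$ and their first two derivatives. It shows that the zero set of $L_\infty$ is

$$\mathcal Z=\{\alpha=0,\ \phi=0,\ M(Y_b)=M(\Delta_b)\text{ for all }b\}.$$

This set is compact because $\operatorname{tr}M(Y)=\int|Y|^2$.

*Step 3: the minima.* On $\mathcal Z$ we have $Y_{b\lambda}^\top Y_{b\lambda}=\Delta_{b\lambda}^\top\Delta_{b\lambda}$. For $(b,\lambda)\in\mathcal I$, it follows that $Y_{b\lambda}=O_{b\lambda}\Delta_{b\lambda}$ for a unique orthogonal matrix $O_{b\lambda}$, which depends continuously on $Y$. Every choice of these matrices occurs. Their determinants therefore split $\mathcal Z$ into $2^{|\mathcal I|}$ nonempty disjoint compact pieces.

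Choose disjoint compact neighborhoods of the pieces. The function $L_\infty$ vanishes at an interior point of each neighborhood and is bounded away from zero on its boundary. Hence for small $t$, the loss $L$ has a local minimum in the interior of each.

*Step 4: spuriousness.* Suppose one of these minima has zero loss. Apply Step 1 to the signed measure $\sum_b\big(a_b\operatorname{law}(w_b)-a_b^*\operatorname{law}(v_b)\big)$. For small $t$, its terms are supported near the distinct points $\beta_b$, so each term vanishes. Thus $Y_b$ and $\Delta_b$ have the same image.

It follows that $\Delta_b^{-1}\circ Y_b$ is an equivariant self-map of $X_b$. Such a map is bijective because $G$ is compact. So the determinant pattern of this minimum comes from a relabeling, and only $\iota$ patterns do. ∎

### C.9 Proof of Proposition 3.1

Here $\tilde\Theta=\{(w_0,w_1)\}\cong\mathbb R^2\times\mathbb R^2$. Let $H$ be the group of all neuron permutations. Then $\tilde\Theta_H=\{w_1=0\}$ and C1 holds. Consider

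$$\mathcal L=|w_0|^2+(|w_1|^2-1)^2+|w_1|^2\,w_{1,1}.$$

The first column of block $a$ of $W$ has sum $w_{0,a}$. After centering, it equals $w_{1,a}(2,-1,-1)^\top/3$. Hence $|w_1|^2$ and $|w_1|^2w_{1,1}$ are linear combinations of second and third central moments of these columns. Such moments are $H$-invariant polynomials on $\Theta$, so $\mathcal L$ extends to one.

Condition C3 holds on large spheres. The minimum on $\tilde\Theta_H$ is the origin, which is a nondegenerate saddle, so C4 holds.

In polar coordinates $(\varrho,\varphi)$ for $w_1$, the function is $|w_0|^2+(\varrho^2-1)^2+\varrho^3\cos\varphi$. A local minimum must have $w_0=0$, $\varrho>0$, $\varphi=\pi$ and $4\varrho^2-3\varrho-4=0$. There is exactly one such point, and it is the global minimum by coercivity. ∎
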